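# How Much Symmetry Does a Stochastic Sequential Cover Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on stochastic sequential covers of VC classes use only one property of i.i.d. features, namely invariance under permutations of time. We ask how much of this invariance is needed. Call a distribution over $\mathcal X^T$ *$k$-wise exchangeable* if all ordered $k$-tuples of distinct coordinates have the same law. Consider any binary class with finite VC-dimension and infinite Littlestone dimension, and any $k\ge\log T$. We show that the logarithm of the covering number, and the expected worst case minimax regret under logarithmic or square loss, are $\tilde\Theta(1+\sqrt T/k)$. Hence no fixed $k$ brings the regret exponent below $1/2$, and poly-logarithmic regret begins at $k=\tilde\Theta(\sqrt T)$. We also find the dependence on the dimension. Over all classes of VC-dimension $d$, the worst case rate is $\tilde\Theta(d+d^{3/2}\sqrt T/k)$ once $k$ exceeds a constant multiple of $d\log^2T$. The lower bounds hold even when the distribution is known. They come from exactly $k$-wise exchangeable processes that, with probability $0.9$, carry out a long binary search.

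**Keywords:** online learning, stochastic sequential covering, minimax regret, exchangeability

## 1. Introduction

In sequential prediction, a learner and Nature interact for $T$ rounds. In round $t$ the learner sees a feature $\mathbf x_t\in\mathcal X$, issues a prediction $\hat y_t$, and is told the label $y_t$. Its regret against a class $\mathcal H\subset\{0,1\}^{\mathcal X}$ under a loss $\ell$ is
$$R(\hat y^T,y^T,\mathcal H\mid\mathbf x^T)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\ell(h(\mathbf x_t),y_t).$$

For adversarial features, sublinear regret requires finite Littlestone dimension (Ben-David et al., 2009), which excludes even thresholds. Wu, Heidari, Grama and Szpankowski (2022) instead let $\mathbf x^T$ come from an unknown member of a family $\mathcal P$ of distributions. They bound the regret through a *stochastic sequential cover*: a finite set $\mathcal G$ of sequential rules that, with high probability, reproduces the labels of every $h\in\mathcal H$. For i.i.d. features they obtain $\log|\mathcal G|=O(\mathsf{VC}\log^2T)$, where $\mathsf{VC}$ is the VC-dimension. Wu and Szpankowski (2026) improved this to $O(\mathsf{VC}\log T)$.

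Both proofs fix the sample and shuffle it, so they apply to every exchangeable distribution. Independence plays no role, but the symmetry of the whole sequence does. This suggests the following question.

> *Suppose that time order is invisible only to an observer who looks at $k$ features. How large is the smallest stochastic sequential cover?*

We write $\mathcal P_k$ for the family of *$k$-wise exchangeable* distributions, under which all ordered $k$-tuples of distinct coordinates have the same law. The chain $\mathcal P_1\supset\cdots\supset\mathcal P_T$ runs from identically distributed features to exchangeable ones.

**Summary of results.** Our first result bounds the cost of partial symmetry. We write $\tilde r_T$ for the expected worst case minimax regret under logarithmic or square loss (see Section 2).

**Theorem 1 (Informally).** *Every class of finite VC-dimension has a stochastic sequential cover w.r.t. $\mathcal P_k$, at confidence $1/T$, with*
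$$\log|\mathcal G|\le O\Big(T^{C/k}\Big(\log^3T+\frac{\sqrt T}{k}\log^{5/2}T\Big)\Big),$$
*where the constants depend only on $\mathsf{VC}$. The same bound holds for $\tilde r_T(\mathcal H,\mathcal P_k)$.*

The factor $T^{C/k}$ is a constant once $k\ge\log T$. The term $\sqrt T/k$ might look like an artifact, since it is absent under $k$-wise *independence* (Remark 1). Our main result shows that it is necessary for every class that is not already learnable with adversarial features.

**Theorem 2 (Informally).** *If $\mathcal H$ has infinite Littlestone dimension and $k\ge\log T$, then there is a single $\mu\in\mathcal P_k$ for which $\log|\mathcal G|$ and the minimax regret are at least*
$$\Omega\Big(\frac{\sqrt T}{k\log T}\Big)-O(1).$$

For fixed $k$, the regret exponent of such a VC class therefore lies between $1/2$ and $1/2+C/k$. Finally, we determine how the cost grows with the dimension.

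**Theorem 3 and Corollary 3 (Informally).** *For $k\ge Cd\log^2T$, with $C$ an absolute constant, the worst case of $\log|\mathcal G|$ and of the regret over classes of VC-dimension $d$ is*
$$\tilde\Theta\Big(d+\frac{d^{3/2}\sqrt T}{k}\Big).$$
*In particular, the exchangeable rate $\tilde O(d)$ is recovered at $k=\tilde\Theta(\sqrt{dT})$ and not before.*

The main difficulty in the lower bounds is to satisfy all the symmetry constraints exactly when $k$ is polynomial in $T$. We do this by duality, alternating polynomial extrapolation with the Cauchy–Schwarz inequality (Lemma 4).

**Related work.** Learning with i.i.d. features and adversarial labels goes back to Lazaric and Munos (2009), whose doubling epochs we use. Bhatt and Kim (2021) obtained regret of order $\sqrt T$, up to logarithms, under logarithmic loss. The covers of Wu et al. (2022) and Wu and Szpankowski (2026) reduce this to a poly-logarithm, and they are the closest earlier results. Wu et al. (2022) also treat products of a few different marginals. Smoothed models restrict the conditional law of each feature given the past (Haghtalab et al., 2021; Blanchard, 2025; Blanchard et al., 2026). None of these results covers $\mathcal P_k$.

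Pairwise exchangeable sequences appear in the law of large numbers of Etemadi and Kaminski (1996). Weakened random orders were studied for secretary problems by Kesselheim et al. (2015), and for quicksort under limited independence by Knudsen and Stöckel (2015).

The scale $\sqrt T$ for $k$ is familiar from the approximate degree of OR (Nisan and Szegedy, 1994) and from quantum search (Grover, 1996). The polynomial in Lemma 1 is the amplification factor of Grover's algorithm. Bogdanov et al. (2016) used duality with approximate degree to show that $k$-wise indistinguishability is much weaker than $k$-wise independence. Proposition 1 is a duality of the same kind, but its test functions are bounded only after symmetrization.

The random paths of Lemma 2 are a version of the unpredictable paths of Benjamini et al. (1998), following the construction of Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths to hide a signal in noise. The union bound over compressed hypotheses is due to Littlestone and Warmuth (1986).

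## 2. Problem Formulation

Throughout, $T\ge3$, $1\le k\le T$, and $\mathcal H$ is a binary class with $\mathsf{VC}\ge1$. Logarithms are natural, and $\tilde O,\tilde\Theta$ hide powers of $\log T$. Labels are binary and predictions lie in $(0,1)$. Unless stated otherwise, $\ell$ is the logarithmic or the square loss. We assume that all maps are measurable, which is automatic for countable $\mathcal X$.

Following Wu et al. (2022), the expected worst case and average case minimax regrets are
$$\tilde r_T(\mathcal H,\mathcal P)=\inf_{\phi^T}\sup_{\mu\in\mathcal P}\mathbb E_{\mathbf x^T\sim\mu}\Big[\sup_{y^T}R(\hat y^T,y^T,\mathcal H\mid\mathbf x^T)\Big],$$
$$\bar r_T(\mathcal H,\mathcal P)=\inf_{\phi^T}\sup_{\mu\in\mathcal P,\,h\in\mathcal H}\mathbb E_{\mathbf x^T\sim\mu}\Big[\sup_{y^T}R(\hat y^T,y^T,\{h\}\mid\mathbf x^T)\Big],$$
where $\hat y_t=\phi_t(\mathbf x^t,y^{t-1})$.

**Definition 1** (Wu et al., 2022). A set $\mathcal G$ of functions $\mathcal X^*\to\{0,1\}$ is a stochastic sequential cover of $\mathcal H$ w.r.t. $\mathcal P$ at confidence $\delta$ if every $\mu\in\mathcal P$ satisfies
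$$\Pr_{\mathbf x^T\sim\mu}\big[\forall h\in\mathcal H\ \exists g\in\mathcal G\ \forall t\in[T]:\ g(\mathbf x^t)=h(\mathbf x_t)\big]\ge1-\delta.$$
We write $\mathcal N(\mathcal H,\mathcal P,\delta)$ for the least size of such a set.

We use two known facts.

**Fact 1** (Ben-David et al., 2009; Wu et al., 2022). *Suppose a binary prediction rule makes at most $\mathbf{err}$ mistakes on every $h\in\mathcal H$ whenever $\mathbf x^T$ lies in a given set. Then $T^{\mathbf{err}+1}$ sequential functions cover $\mathcal H$ on that set.*

**Fact 2** (Wu et al., 2022, Theorems 1 and 2). *We have $\tilde r_T(\mathcal H,\mathcal P)\le O(1+\log\mathcal N(\mathcal H,\mathcal P,1/T))$.*

**Definition 2.** A finite random sequence is *$k$-wise exchangeable* if, for each $j\le k$, all ordered $j$-tuples of distinct coordinates have the same law. We write $\mathcal P_k$ for the set of such distributions over $\mathcal X^T$.

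A function of a sequence has *degree at most $k$* if it is a sum of bounded functions that each depend on at most $k$ coordinates. We write $\bar p$ for the average of $p$ over all permutations of the coordinates. The next observation underlies both the upper and the lower bounds.

**Proposition 1.**

1. *A distribution $\mu$ is $k$-wise exchangeable if and only if $\mathbb E_\mu p=\mathbb E_\mu\bar p$ for all $p$ of degree at most $k$.*
2. *Let $P$ be a distribution over $\mathcal X_0^T$ with $\mathcal X_0$ finite, and let $B>1$. Suppose that $\mathbb E_Pp\le B$ for every $p$ of degree at most $k$ with $p\ge0$ and $\bar p\le1$. Then some $k$-wise exchangeable $\mu$ satisfies $\mu\ge P/B$ pointwise.*

*Proof.* If $p$ depends on one tuple of coordinates, then $\bar p$ is the average of the same function over all ordered tuples. Part 1 follows.

For part 2, let $V$ be the space of functions $f$ of degree at most $k$ with $\bar f=0$. By part 1, it suffices to find a distribution $P'$ such that $P/B+(1-1/B)P'$ annihilates $V$. If there is none, the separating hyperplane theorem gives $f\in V$ with
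$$\mathbb E_Pf+(B-1)\min f>0.$$
Since $f\ne0$ and $\bar f=0$, we may scale $f$ so that $\min f=-1$. Then $p=1+f$ satisfies $p\ge0$, $\bar p=1$ and $\mathbb E_Pp>B$, a contradiction. ∎

**Example 1.** The family $\mathcal P_k$ contains all $k$-wise independent sequences with a common marginal. It also contains every fixed list of features reordered by a $k$-wise uniform permutation, and it is closed under mixtures. Our lower bounds exploit the last property in a stronger form: the components of a mixture need not be symmetric themselves, as long as their asymmetries cancel.

## 3. Upper Bounds on Regret under Partial Symmetry

Symmetry of $k$-tuples only constrains quantities built from few features at a time. We therefore name each hypothesis by a few sample points.

**Definition 3.** The class $\mathcal H$ has *descriptions of length $s\ge1$* if there is a set of at most $T^s$ maps $\rho:\mathcal X^s\to\{0,1\}^{\mathcal X}$ with the following property. For all $n\le T$, $\mathbf x^n$ and $h\in\mathcal H$, some pair $(I,\rho)$ with $I\in[n]^s$ yields a function $\rho(\mathbf x_I)$ that agrees with $h$ on $\mathbf x^n$.

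This is sample compression, with the labels and side information absorbed into $\rho$. Every VC class has descriptions of length $2^{O(\mathsf{VC})}$ (Moran and Yehudayoff, 2016). By boosting, it also has descriptions of length $O(\mathsf{VC}\log T)$ (Freund, 1995).

**Theorem 1.** *Suppose $\mathcal H$ has descriptions of length $s$ and $k\ge4s$. Let $\delta\in(0,1)$ and $\Lambda=\log(2T^{4s+1}/\delta)$. There is a prediction rule such that, for every $\mu\in\mathcal P_k$, with probability at least $1-\delta$ it makes at most*
$$\mathbf{err}=O\Big(e^{6\Lambda/k}\Big(\Lambda\log T+\frac{\Lambda^{3/2}\sqrt T}{k}\Big)\Big)$$
*mistakes on every $h\in\mathcal H$. The implied constant is absolute. Consequently $\log\mathcal N(\mathcal H,\mathcal P_k,\delta)\le(\mathbf{err}+1)\log T$.*

The proof rules out a set that is missed by the past and then hit many times. Ordinary moment bounds only exclude about $\sqrt T$ hits, because in other outcomes the same set may be dense and fluctuate by $\sqrt T$. The following lemma uses the remaining degree to amplify the sparse outcomes. Its proof is in Appendix A.

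**Lemma 1.** *Let $B_1,\dots,B_N$ be $\kappa$-wise exchangeable bits, and let $E\subset[N]$ satisfy $|E|\ge N/3$. For every integer $1\le r\le\kappa/2$ and every $A\ge1$,*
$$\Pr\Big[\sum_{t\in E}B_t=0\ \text{ and }\ \sum_{t=1}^NB_t\ge450A\Big(r+\frac{r^{3/2}\sqrt N}{\kappa}\Big)\Big]\le2A^{-r}.$$

*Proof of Theorem 1.* Predict $0$ in the first round. The other rounds form epochs $(n,n']$, where $n<T$ is a power of two and $n'=\min\{2n,T\}$. In each epoch, predict with $f=\rho(\mathbf x_I)$, where $(I,\rho)$ is the first description with $I\in[n]^s$ that fits the first $n$ labels.

Set
$$\kappa=k-2s,\qquad r=\min\{\lceil\Lambda\rceil,\lfloor\kappa/2\rfloor\},\qquad A=e^{\Lambda/r}.$$
Then $\kappa\ge k/2$ and $\lfloor\kappa/2\rfloor\ge k/6$, so $A\le e^{1+6\Lambda/k}$.

Fix an epoch with $n\ge4s$. Fix also, before sampling, two descriptions $(I,\rho)$ and $(I',\rho')$ with indexes in $[n']$. Let $U$ be $[n']$ with the indexes of $I$ and $I'$ removed. For $t\in U$, let $B_t$ indicate that $\rho(\mathbf x_I)$ and $\rho'(\mathbf x_{I'})$ disagree at $\mathbf x_t$.

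Any tuple of at most $\kappa$ of these bits is a fixed function of $\mathbf x_I,\mathbf x_{I'}$ and the corresponding features. At most $k$ distinct coordinates are involved, so the bits are $\kappa$-wise exchangeable. The set $E=U\cap[n]$ has $|E|\ge n/2$ and $|U\setminus E|\le n$, so $|E|\ge|U|/3$. The event in Lemma 1 therefore has probability at most $2e^{-\Lambda}=\delta T^{-4s-1}$. There are at most $T^{4s+1}$ choices of an epoch and two descriptions. With probability at least $1-\delta$, none of these events occurs.

Assume this, and take any $h\in\mathcal H$ and any epoch. Some description $(I',\rho')$ agrees with $h$ on $\mathbf x^{n'}$, and hence with $f$ on $\mathbf x^n$. The number of mistakes in the epoch is thus at most
$$4s+450A\big(r+r^{3/2}\sqrt{2n}/\kappa\big).$$
The term $4s$ accounts for the removed indexes and for the epochs with $n<4s$. Summing over the epochs gives $\mathbf{err}$, and Fact 1 gives the cover. ∎

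**Corollary 1.** *Both $\log\mathcal N(\mathcal H,\mathcal P_k,1/T)$ and $\tilde r_T(\mathcal H,\mathcal P_k)$ are at most:*

1. *$O\big(T^{C/k}(\log^3T+k^{-1}\sqrt T\log^{5/2}T)\big)$ for all $k$, with constants depending only on $\mathsf{VC}$;*
2. *$O\big((\mathsf{VC}+\mathsf{VC}^{3/2}\sqrt T/k)\log^4T\big)$ for $k\ge C\,\mathsf{VC}\log^2T$, with absolute constants.*

*Proof.* Apply Theorem 1 and Fact 2 with $s=2^{O(\mathsf{VC})}$ and $s=O(\mathsf{VC}\log T)$, respectively. In part 1, the case $k<4s$ is trivial once $C\ge4s$, since $\mathcal N\le2^T$. ∎

Regret of order $\sqrt T$ needs little symmetry.

**Corollary 2.** *If $\ell(\cdot,y)$ is convex with values in $[0,1]$, and $k\ge C\,\mathsf{VC}\log^2T$, then $\tilde r_T(\mathcal H,\mathcal P_k)\le O(\sqrt{\mathsf{VC}\cdot T}\log^2T)$.*

*Proof.* Take $s=O(\mathsf{VC}\log T)$ and $\delta=1/T$. Form one expert for each choice of a description in every epoch. There are $M\le T^{2s\lceil\log_2T\rceil}$ experts. With probability at least $1-1/T$, every $h$ differs from one of them in at most $\mathbf{err}=O(\sqrt{\Lambda T}\log T)$ rounds, where we used $\Lambda\le k\le T$. Exponential weights has regret at most $\sqrt{(T/2)\log M}$ against the experts (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Adding the terms gives the bound. ∎

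**Remark 1.** Suppose the features are $k$-wise independent with a common marginal, and $k\ge C\Lambda$. Given $\mathbf x_I,\mathbf x_{I'}$, the bits $B_t$ are then $2r$-wise independent with a common mean. A sum $X$ of such bits satisfies $\Pr[|X-\mathbb EX|\ge a]\le8((2r\mathbb EX+4r^2)/a^2)^r$ for $r\ge2$ (Bellare and Rompel, 1994). Apply this to the sum over $E$ if its mean exceeds a large multiple of $r$, and to the full sum otherwise. The threshold in Lemma 1 becomes $O(r)$, and the term $\sqrt T/k$ disappears.

## 4. Lower Bounds for Covering and Regret

Fix the absolute constants $K=20e^{34}$ and $c_0=1/(500K)$, which we have not optimized. For an integer $d\ge1$ put
$$m(d)=\Big\lfloor\frac{c_0\sqrt{dT}}{k\log T}\Big\rfloor.$$

**Theorem 2.** *Let $\mathcal H$ have infinite Littlestone dimension and let $k\ge\log T$. There exists $\mu\in\mathcal P_k$ such that $\log\mathcal N(\mathcal H,\{\mu\},1/3)$ and $\tilde r_T(\mathcal H,\{\mu\})$ are both at least $m(1)/8-2$. The same bound holds for $\bar r_T(\mathcal H,\mathcal P_k)$.*

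**Theorem 3.** *Let $k\ge d\log T$. There exist a class $\mathcal H$ with $\mathsf{VC}\le2d$ and a distribution $\mu\in\mathcal P_k$ such that $\log\mathcal N(\mathcal H,\{\mu\},1/3)$ and $\tilde r_T(\mathcal H,\{\mu\})$ are both at least $d\,m(d)/8-2$.*

The two proofs share one construction. We first describe a process that descends $d$ Littlestone trees, and then show that it can be completed to a $k$-wise exchangeable one. From now on $k\ge d\log T$, and we may assume $m=m(d)\ge1$.

**Unpredictable paths.** The depths visited by the process must increase, yet be hard to anticipate. Let $D=\lfloor m(2+\log_2m)\rfloor$ and $H_m=\sum_{j\le m}1/j$.

**Lemma 2.** *There is a random path $z_1<\cdots<z_m$ in $[D]$ with the following property. If $a:[m]\times[D]\to[0,\infty)$ satisfies $\sum_za(j,z)\le1/(16H_m)$ for all $j$, then*
$$\mathbb E\exp\Big(\sum_{j=1}^ma(j,z_j)\Big)\le2.$$

*Proof.* For each dyadic interval $J=\{u2^v+1,\dots,(u+1)2^v\}$ contained in $[m]$, let $U_J$ be an independent uniform variable on $[0,1]$. Set
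$$z_j=\Big\lfloor j+\sum_J|J\cap[j]|\,U_J\Big\rfloor.$$
This sequence is strictly increasing and lies in $[D]$.

For $0\le i<j$, the set $\{i+1,\dots,j\}$ contains a dyadic interval $J$ with $|J|\ge(j-i)/4$. The variable $U_J$ does not affect $z_1,\dots,z_i$, and it enters $z_j$ with coefficient $|J|$. Hence
$$\Pr[z_j=z\mid z_1,\dots,z_i]\le\frac4{j-i}\quad\text{for every }z.$$
Use $e^a\le1+2a$ on $[0,1]$, expand the product, and condition successively. With $j_0=0$, the expectation is at most
$$\sum_{n\ge0}\ \sum_{j_1<\cdots<j_n}\ \prod_{u=1}^n\frac1{2H_m(j_u-j_{u-1})}\le\sum_{n\ge0}2^{-n}=2.\qquad∎$$

**The planted word.** Let $\Omega=[d]\times[D]$ and $\Sigma=\{0\}\cup\Omega$. The symbol $(c,z)$ stands for depth $z$ in tree $c$, and $0$ is a blank. Split $[T]$ into $m$ consecutive blocks of length $b$ or $b+1$, where $b=\lfloor T/m\rfloor\ge d$.

Draw $d$ independent paths $(z_{c,j})_{j\in[m]}$, $c\in[d]$, from Lemma 2. Given the paths, the *planted word* $w^T\in\Sigma^T$ has independent letters. In block $j$, a letter equals each of the $d$ symbols $(c,z_{c,j})$ with probability $1/b$, and equals $0$ otherwise.

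Call the first occurrence of a nonzero symbol a *record*. A record is deeper than all earlier symbols of its tree. Each of the $dm$ symbols $(c,z_{c,j})$ is absent with probability at most $1/e$. By Markov's inequality, the number $\mathsf R$ of records satisfies
$$\mathbb E\,\mathsf R\ge0.63\,dm,\qquad\Pr[\mathsf R\ge dm/5]\ge0.54.\tag{1}$$

**Hiding the planted word.** We turn words into features by a *channel*: an exchangeable sequence $\Gamma=(\Gamma_1,\dots,\Gamma_T)$ of random maps from $\Sigma$ to a finite set $\mathcal X_0$, independent of the word. We write $\Gamma(w^T)=(\Gamma_t(w_t))_{t\le T}$.

The *support* of a word is its set of nonzero positions. The channel is *$d$-hiding* if, for words with fewer than $d$ nonzero letters, the law of $\Gamma(w^T)$ depends only on the support. Every channel is $1$-hiding.

**Lemma 3.** *Let $\Gamma$ be a $d$-hiding channel, and let $P$ be the law of $\Gamma(w^T)$ for the planted word. Then some $k$-wise exchangeable $\mu$ satisfies $\mu\ge0.9P$.*

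We explain the idea for $d=1$. By Proposition 1, we must bound the planted mean of a nonnegative function $p$ of degree $k$ whose mean under every i.i.d. law is at most $1$. Add uniformly random symbols at density $\theta$. This noise conceals the path when $\theta T$ exceeds $m^2$ by logarithmic factors. The mean of $p$ is a polynomial of degree $k$ in $\theta$, so its value at $0$ is controlled by its values at $\theta\ge1/k^2$. These two conditions meet at $m\approx\sqrt T/k$.

Closeness in total variation is not enough here, because $p$ may be as large as $T^{\Omega(k)}$. We apply the Cauchy–Schwarz inequality instead, which doubles the number of planted paths. We then triple the noise level and repeat.

To state the resulting estimate, let $\theta\in[0,1/2]$ and let $\xi:[m]\times\Omega\to\mathbb C$ be an array. Define a complex product measure $Q_{\theta,\xi}$ on $\Sigma^T$ as follows. Each coordinate has total mass $1$, and a coordinate in block $j$ gives mass
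$$\frac\theta{dD}+\frac{\xi(j,\omega)}b$$
to each $\omega\in\Omega$. Let $\gamma(j,(c,z))=1\{z=z_{c,j}\}$ and $\hat\gamma=\gamma+1/D$. The planted word has law $\mathbb E\,Q_{0,\gamma}$. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $p:\Sigma^T\to[0,\infty)$ have degree at most $k$, and mean at most $1$ under every i.i.d. law. Put $F(\theta,\xi)=\sum_wp(w)Q_{\theta,\xi}(w)$. If $\xi$ is a function of $\gamma$ with $|\xi|\le K\hat\gamma$ entrywise, then $|\mathbb EF(0,\xi)|\le e^{34d}$.*

*Proof of Lemma 3.* Let $p_0\ge0$ be a function on $\mathcal X_0^T$ of degree at most $k$ with $\bar p_0\le1$. Put $p(w)=\mathbb E_\Gamma\,p_0(\Gamma(w))$. This function is nonnegative and has degree at most $k$. An i.i.d. word produces exchangeable features, so $p$ satisfies the hypotheses of Lemma 4.

Let $\zeta/D$ denote the constant array, and consider the polynomial
$$\psi(\zeta)=\mathbb EF(0,\zeta\gamma)-F(0,\zeta/D).$$
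Lemma 4 applies to both terms and gives $|\psi(\zeta)|\le2e^{34d}$ for $|\zeta|\le K$.

Under both $Q_{0,\zeta\gamma}$ and $Q_{0,\zeta/D}$, the words with support $J$ have total mass $(\zeta d/b)^{|J|}(1-\zeta d/b)^{T-|J|}$. If $|J|<d$, then $p$ is constant on these words, so their contributions to $\psi$ cancel. The mass of every other word is divisible by $\zeta^d$. Thus $\psi(\zeta)/\zeta^d$ is a polynomial, and the maximum principle gives
$$|\psi(1)|\le2e^{34d}K^{-d}\le0.1.$$
Since $Q_{0,1/D}$ is an i.i.d. law, $\mathbb E_Pp_0=\psi(1)+F(0,1/D)\le1.1$. Apply Proposition 1 with $B=1.1$. ∎

*Proof of Theorem 2.* Take $d=1$ and identify $\Sigma$ with $\{0,\dots,D\}$. Let $\tau$ be a Littlestone tree of depth $D+1$. For each $\epsilon\in\{0,1\}^{D+1}$ there is $h_\epsilon\in\mathcal H$ with $h_\epsilon(\tau(\epsilon^z))=\epsilon_{z+1}$ for $0\le z\le D$, where $\epsilon^z$ is the prefix of length $z$.

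Let $P_\epsilon$ be the law of the features $\mathbf x_t=\tau(\epsilon^{w_t})$ for the planted word. Lemma 3 gives $\mu_\epsilon\in\mathcal P_k$ with $\mu_\epsilon\ge0.9P_\epsilon$. Averaging over a uniform $\epsilon$ gives $\mu\in\mathcal P_k$ and a law $P$ with $\mu\ge0.9P$.

Generate $\mathbf x^T\sim P$ in this way, label it by $h_\epsilon$, and condition on $w^T$. At a record time $t$, the features $\mathbf x^t$ and the earlier labels are functions of $\epsilon^{w_t}$. The current label $\epsilon_{w_t+1}$ is a fair bit independent of them.

A fixed sequential function therefore matches all labels with conditional probability at most $2^{-\mathsf R}$. By (1), a cover $\mathcal G$ w.r.t. $\mu$ at confidence $1/3$ satisfies
$$1/3\ge0.9\big(0.54-|\mathcal G|\,2^{-dm/5}\big).$$
This gives $\log|\mathcal G|\ge dm/8-2$.

Under either loss, any predictor has expected loss at least $1/4$ at each record, while $h_\epsilon$ has loss $0$. For every $\mathbf x^T$, the worst case regret is at least the predictor's loss on the labels of any $h\in\mathcal H$, and in particular it is nonnegative. Hence
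$$\tilde r_T(\mathcal H,\{\mu\})\ge0.9\,\mathbb E\,\mathsf R/4\ge dm/8.$$
Averaging over the pairs $(\mu_\epsilon,h_\epsilon)$ gives the same bound for $\bar r_T(\mathcal H,\mathcal P_k)$. ∎

For Theorem 3 we use $d$ trees, and make the channel $d$-hiding by secret sharing. The details are in Appendix C. We can now combine the bounds.

**Corollary 3.** *Let $\mathcal C(\mathcal H)$ denote either $\log\mathcal N(\mathcal H,\mathcal P_k,1/T)$ or $\tilde r_T(\mathcal H,\mathcal P_k)$.*

1. *For a fixed class, uniformly over $\log T\le k\le T$,*
$$\mathcal C(\mathcal H)=\begin{cases}O(\log T)&\text{if the Littlestone dimension is finite,}\\ \tilde\Theta(1+\sqrt T/k)&\text{if it is infinite and }\mathsf{VC}<\infty,\\ \Theta(T)&\text{if }\mathsf{VC}=\infty.\end{cases}$$
2. *For $Cd\log^2T\le k\le T$, with absolute constants,*
$$\sup_{\mathcal H:\ \mathsf{VC}\le d}\mathcal C(\mathcal H)=\tilde\Theta\big(d+d^{3/2}\sqrt T/k\big).$$

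*Proof.* Take a list of $T$ features that contains a shattered set of size $v$, and put it in uniformly random order. This exchangeable distribution forces $\mathcal C(\mathcal H)\ge v/4$. It gives the additive terms in the lower bounds, and it settles the case $\mathsf{VC}=\infty$.

A class of finite Littlestone dimension has a finite mistake bound, so Facts 1 and 2 give $O(\log T)$. The remaining claims follow from Corollary 1, Theorem 2, and Theorem 3 applied with $\lfloor d/2\rfloor$. For $d=1$ in part 2, apply Theorem 2 to thresholds. ∎

**Remark 2.** Under logarithmic loss, the same regret rates hold for the two-level class $\{a+(a'-a)h:h\in\mathcal H,\ a,a'\in[0,1]\}$ of Bhatt and Kim (2021). The lower bounds carry over because this class contains $\mathcal H$. For the upper bounds, discretizing $a$ and $a'$ adds $O(\log T)$, as in Wu and Szpankowski (2026).

## 5. Conclusions and Further Questions

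We determined, up to powers of $\log T$, how stochastic sequential covers and minimax regret depend on the order $k\ge\log T$ of exchangeability. Regret of order $\sqrt T$ needs only logarithmic $k$, whereas poly-logarithmic regret needs $k$ close to $\sqrt T$.

Two questions remain open. For fixed $k$, our bounds locate the regret exponent only within $O(1/k)$ of $1/2$. At the other end, we do not know whether the polynomial-size covers of Wu and Szpankowski (2026) already exist at $k=\tilde O(\sqrt T)$.

## References

- E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.
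- A. Bhatt and Y.-H. Kim. Sequential prediction under log-loss with side information. *ALT*, 2021.
- M. Blanchard. Agnostic smoothed online learning. *STOC*, 2025.
- M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- N. Etemadi and M. Kaminski. Strong law of large numbers for 2-exchangeable random variables. *Statistics & Probability Letters*, 1996.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
- O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 1998.
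- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- T. Kesselheim, R. Kleinberg and R. Niazadeh. Secretary problems with non-uniform arrival order. *STOC*, 2015.
- M. B. T. Knudsen and M. Stöckel. Quicksort, largest bucket, and min-wise hashing with limited independence. arXiv:1502.05729, 2015.
- A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.
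- A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
- C. Wu, M. Heidari, A. Grama and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.
- C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

## Appendix A. Proof of Lemma 1

Put $n=\sum_tB_t$ and $Z=n|E|/N-\sum_{t\in E}B_t$. Suppose first that the $n$ ones are placed uniformly at random. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[|Z|\ge a]\le2e^{-2a^2/n}$. Integrating, we get $\mathbb EZ^{2r}\le2\,r!\,(n/2)^r\le(rn)^r$.

For odd $L$, let $\Psi_L$ be the polynomial of degree $(L-1)/2$ defined by
$$\Psi_L(\sin^2\varphi)=\frac{\sin(L\varphi)}{\sin\varphi}.$$
It satisfies $n\Psi_L(n/N)^2\le N$ for $0\le n\le N$. The function $p=(Z\Psi_L(n/N))^{2r}$ has degree at most $r(L+1)\le2rL$ in the bits, and $\bar p\le(rN)^r$. By Proposition 1,
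$$\mathbb E\big[(Z\Psi_L(n/N))^{2r}\big]\le(rN)^r\qquad\text{whenever }2rL\le\kappa.\tag{2}$$

Fix $u>0$, and let $\mathcal E_u$ be the event that $\sum_{t\in E}B_t=0$ and $u\le n<2u$. Put
$$y=\min\{\kappa/(2r),\sqrt{N/(2u)}\},$$
and let $L$ be the largest odd integer not exceeding $\max\{1,y\}$. Then $L\ge y/3$ and $2rL\le\kappa$.

On $\mathcal E_u$ we have $Z\ge u/3$. We also have $\Psi_L(n/N)\ge2L/\pi$. This is clear for $L=1$. Otherwise write $n/N=\sin^2\varphi$ with $\varphi\in(0,\pi/2]$. Then $L\varphi\le\frac\pi2L\sqrt{2u/N}\le\frac\pi2$, so $\sin(L\varphi)\ge\frac2\pi L\varphi\ge\frac{2L}\pi\sin\varphi$.

Thus $Z\Psi_L(n/N)\ge uL/5$ on $\mathcal E_u$. Markov's inequality and (2) give
$$\Pr[\mathcal E_u]\le\Big(\frac{25rN}{u^2L^2}\Big)^r\le\max\Big\{\frac{900r^3N}{\kappa^2u^2},\frac{450r}u\Big\}^r.$$
Let $u_0$ be the threshold in the lemma. For $u=2^iu_0$, the right side is at most $(2^iA)^{-r}$. Summing over $i\ge0$ completes the proof. ∎

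## Appendix B. Proof of Lemma 4

**Parameters.** Let $n\ge0$ be the integer with $k\log T\le2^nd<2k\log T$, and set
$$a_i=\min\{3^id^2/k^2,\ 1/8\}.$$
We will choose numbers $\theta_i\in[a_i,1/2]$ for $0\le i<n$. Write
$$\beta_i=\frac{dD}{b\theta_i},\qquad\Delta=\sum_{i<n}2^i\beta_i.$$

We have $d\le k\le T$ and $m\le\sqrt T$. Hence $m\le D\le3m\log T$, $dD\le T$, $H_m\le2\log T$, and $b\ge T/(2m)\ge k\log T/(2c_0)$. Since $k\ge d\log T$, we also have $2^n\le2k^2/d^2$. For any choice of the $\theta_i$,
$$\Delta\le\frac{dD}b\Big(\frac{3k^2}{d^2}+8\cdot2^n\Big)\le\frac{19Dk^2}{bd}\le\frac{114\,m^2k^2\log T}{dT}\le\frac{114c_0^2}{\log T}.$$
By the choice of $c_0$,
$$K^2\Delta\le\frac1{2000\log T},\qquad2^nd\le\frac b{125K}.\tag{3}$$

**Extrapolation.** If a polynomial of degree at most $k$ is bounded by $1$ on $[-1,1]$, then at a real $x\ge1$ its modulus is at most $(x+\sqrt{x^2-1})^k$. This is Chebyshev's inequality (see Rivlin, 1990). It extends to complex coefficients by rotating and taking real parts. After rescaling, every such polynomial $\phi$ and every $0<a\le1/8$ satisfy
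$$\max_{[0,1/2]}|\phi|\le\Big(\frac{1+\sqrt{2a}}{1-\sqrt{2a}}\Big)^k\max_{[a,1/2]}|\phi|\le e^{4k\sqrt a}\max_{[a,1/2]}|\phi|.\tag{4}$$
For fixed $\xi$, the function $F(\theta,\xi)$ is a polynomial of degree at most $k$ in $\theta$. Indeed, each factor of $Q_{\theta,\xi}$ is affine in $\theta$ and has total mass $1$.

**Merging two arrays.** Let $\theta\in(0,1/2]$ and $\beta=dD/(b\theta)$. For arrays $\xi,\xi'$, define in each row $j$
$$o_j=\frac\beta b\sum_\omega\xi\xi'+\frac{(\sum_\omega\xi)(\sum_\omega\xi')}{b^2(1-\theta)},\qquad\xi''=\frac{\xi+\xi'+\beta\xi\xi'-o_j/\beta}{1+o_j}.$$
Consider the measure $Q_{\theta,\xi}Q_{\theta,\xi'}/Q_{\theta,0}$, with products taken pointwise. A coordinate in block $j$ gives mass $\theta/(dD)+(\xi+\xi'+\beta\xi\xi')/b$ to $\omega$, and has total mass $1+o_j$. Let $j(t)$ denote the block containing $t$. Provided no $o_j$ equals $-1$, we obtain
$$\frac{Q_{\theta,\xi}\,Q_{\theta,\xi'}}{Q_{\theta,0}}=\prod_{t=1}^T(1+o_{j(t)})\cdot Q_{\theta,\xi''}.\tag{5}$$

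We next bound the terms of (5). Let $\Xi$ and $\Xi'$ each be a sum of $q$ realizations of $\hat\gamma$. Their entries lie in $[q/D,2q]$, and their rows sum to $2qd$. Suppose that
$$|\xi|\le\lambda\Xi,\qquad|\xi'|\le\lambda\Xi',\qquad1\le\lambda\le2K,\qquad qd\le b,\qquad q\beta\le\Delta.$$
In each row, $2q^2d/D\le\sum_\omega\Xi\Xi'\le4q^2d$. Using $\beta\ge2dD/b$, the second term of $o_j$ has modulus at most $8\lambda^2q^2d^2/b^2\le2\lambda^2(\beta/b)\sum_\omega\Xi\Xi'$. Therefore
$$|o_j|\le\frac{3\lambda^2\beta}b\sum_\omega\Xi\Xi'\le\frac{12\lambda^2\beta q^2d}b\le12\lambda^2q\beta\le\frac12,$$
where the last step uses (3). Entrywise, we also have
$$\beta|\xi\xi'|\le\lambda^2q\beta(\Xi+\Xi'),\qquad\frac{|o_j|}\beta\le\frac{12\lambda^2q^2d}b\le3\lambda^2q\beta(\Xi+\Xi').$$
It follows that
$$|\xi''|\le\lambda\,\frac{1+4\lambda q\beta}{1-12\lambda^2q\beta}\,(\Xi+\Xi')\le\lambda e^{112K^2q\beta}(\Xi+\Xi').\tag{6}$$
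Write $\langle\cdot,\cdot\rangle$ for the sum of entrywise products. Each block has at most $2b$ positions, so
$$\prod_{t=1}^T|1+o_{j(t)}|\le\exp\big(24K^2\beta\langle\Xi,\Xi'\rangle\big).\tag{7}$$

**The recursion.** We define random pairs $(\xi_i,W_i)$, each consisting of an array and a complex weight. Start from $(\xi_0,W_0)=(\xi,1)$. Put
$$\phi_i(\theta)=\mathbb E[W_iF(\theta,\xi_i)],\qquad M_i=\max_{[0,1/2]}|\phi_i|.$$
For $i<n$, let $\theta_i$ maximize $|\phi_i|$ on $[a_i,1/2]$. This number is deterministic.

Let $(\xi_i',W_i')$ be the complex conjugate of an independent copy of $(\xi_i,W_i)$. Merge $\xi_i$ and $\xi_i'$ at $\theta=\theta_i$, and set
$$\xi_{i+1}=\xi'',\qquad W_{i+1}=W_iW_i'\prod_{t=1}^T(1+o_{j(t)}).$$

The pair $(\xi_i,W_i)$ is a function of $2^i$ independent copies of $\hat\gamma$. Let $\Xi_i$ be their sum. Induction using (3) and (6) gives
$$|\xi_i|\le K\exp\Big(112K^2\sum_{u<i}2^u\beta_u\Big)\Xi_i\le2K\Xi_i.$$
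In particular, every merge satisfies the assumptions above.

Let $G=\mathbb E[W_iQ_{\theta_i,\xi_i}]$. By (5), $|G|^2/Q_{\theta_i,0}=\mathbb E[W_{i+1}Q_{\theta_i,\xi_{i+1}}]$. The measure $Q_{\theta_i,0}$ is an i.i.d. law of full support, and $p\ge0$. The Cauchy–Schwarz inequality gives
$$|\phi_i(\theta_i)|^2=\Big|\sum_wp(w)G(w)\Big|^2\le F(\theta_i,0)\sum_wp(w)\frac{|G(w)|^2}{Q_{\theta_i,0}(w)}\le\phi_{i+1}(\theta_i)\le M_{i+1}.$$
By (4), $M_i\le e^{4k\sqrt{a_i}}M_{i+1}^{1/2}$. Iterating,
$$M_0\le\exp\Big(4d\sum_{i\ge0}(\sqrt3/2)^i\Big)M_n^{2^{-n}}\le e^{30d}M_n^{2^{-n}}.\tag{8}$$

**The last level.** Because of the exponent $2^{-n}$, a crude bound on $F$ now suffices. Identify $\Sigma$ with a cyclic group and expand $p$ in the characters of $\Sigma^T$. Only characters involving at most $k$ coordinates occur, and there are at most $(1+TdD)^k$ of them. Each coefficient has modulus at most the mean of $p$ under the uniform law, which is at most $1$.

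By (3), each factor of $Q_{\theta,\xi_n}$ has $\ell_1$-norm at most $1+8K2^nd/b\le2$. The coordinates not involved in a character integrate to $1$. Hence, for $\theta\in[0,1/2]$,
$$|F(\theta,\xi_n)|\le(2+2T^2)^k\le T^{3k}.$$

It remains to bound the weight. Let $\hat\gamma_1,\dots,\hat\gamma_{2^n}$ be the independent copies that determine $W_n$. Let $i(u,v)$ be the level at which copies $u$ and $v$ are merged. For each $v$, at most $2^i$ indexes $u$ have $i(u,v)=i$. By (7),
$$|W_n|\le\exp\Big(\sum_v\langle\alpha_v,\hat\gamma_v\rangle\Big),\qquad\alpha_v=24K^2\sum_{u<v}\beta_{i(u,v)}\hat\gamma_u.$$
The array $\alpha_v$ depends only on the earlier copies. For each block $j$ and tree $c$, (3) gives
$$\sum_z\alpha_v(j,(c,z))\le48K^2\Delta\le\frac1{16H_m}.$$
The constant part $1/D$ of $\hat\gamma_v$ thus contributes at most $dm/(16D)\le d/16$ to $\langle\alpha_v,\hat\gamma_v\rangle$. Applying Lemma 2 to each of the $d$ independent paths, we find
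$$\mathbb E\big[e^{\langle\alpha_v,\hat\gamma_v\rangle}\mid\hat\gamma_1,\dots,\hat\gamma_{v-1}\big]\le2^de^{d/16}\le e^d.$$
Hence $\mathbb E|W_n|\le e^{2^nd}$, and $M_n\le T^{3k}e^{2^nd}\le e^{4\cdot2^nd}$. By (8), $|\mathbb EF(0,\xi)|\le M_0\le e^{34d}$. ∎

## Appendix C. Proof of Theorem 3

We rename the nodes of $d$ trees by a random bijection, and spread this bijection over the features using Shamir's (1979) secret sharing.

**The class.** Let $\mathcal V=[T]\times[d]\times\bigcup_{z=1}^D\{0,1\}^z$. Take a finite field $\mathbb F$ with at least $|\mathcal V|!$ elements, and a subset $\mathcal U\subset\mathbb F$ of size $|\mathcal V|$. Assign distinct elements $a_\pi\in\mathbb F$ to the bijections $\pi:\mathcal V\to\mathcal U$. A *key* is a pair $(\pi,f)$, where $f$ is a polynomial over $\mathbb F$ of degree less than $d$ whose coefficient of $X^{d-1}$ is $a_\pi$.

Let $\mathcal X=\{*\}\cup(\mathcal U\times\mathbb F)$. A hypothesis is specified by a key and by strings $\epsilon_1,\dots,\epsilon_d\in\{0,1\}^{D+1}$. It equals $1$ exactly at the points $(u,f(u))$ with $u=\pi(i,c,e)$ such that the string $e1$ is a prefix of $\epsilon_c$.

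We claim that $\mathsf{VC}\le2d$. Suppose that $2d+1$ points are shattered, and consider the hypotheses equal to $1$ on the first $d$ of them. These $d$ points determine $f$, and hence $\pi$. The other $d+1$ points must lie on the graph of $f$, and two of them belong to the same tree $c$. Let $e$ and $e'$ be their strings, with $|e|\le|e'|$. Both points can be labeled $1$ together, so $e1$ is a prefix of $e'1$. Label $1$ at the second point then forces label $1$ at the first. This contradicts shattering.

**The channel.** Choose the key, the strings $\epsilon_c$, and a permutation $\sigma$ of $[T]$ uniformly and independently. Set $\Gamma_t(0)=*$ and
$$\Gamma_t(c,z)=(u,f(u)),\qquad u=\pi(\sigma(t),c,\epsilon_c^z).$$
The maps $\Gamma_t$ depend on $t$ only through $\sigma(t)$, so they are exchangeable.

Consider a word with fewer than $d$ nonzero letters. The corresponding arguments of $\pi$ are distinct, so the values $u$ form a uniformly random tuple of distinct elements of $\mathcal U$. Given $\pi$, $\sigma$ and the strings, the $d-1$ lower coefficients of $f$ make the values $f(u)$ independent and uniform. Thus the channel is $d$-hiding. Lemma 3 gives $\mu\in\mathcal P_k$ with $\mu\ge0.9P$, where $P$ is the law of $\Gamma(w^T)$ for the planted word.

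**The bound.** Generate $\mathbf x^T=\Gamma(w^T)$, and label it by the hypothesis with the sampled key and strings. Condition on $w^T$, the key and $\sigma$. At a record with symbol $(c,z)$, the features so far and the earlier labels depend only on $\epsilon_c^z$ and on the strings of the other trees. The current label is bit $z+1$ of $\epsilon_c$, a fair bit independent of them. The last two paragraphs of the proof of Theorem 2 now apply with (1), and give
$$\log\mathcal N(\mathcal H,\{\mu\},1/3)\ge dm/8-2,\qquad\tilde r_T(\mathcal H,\{\mu\})\ge dm/8.\qquad∎$$
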